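# The Exact Cost of Truthfulness with Value-Maximizing Bidders in Large Multi-Unit Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A value bidder wants the most valuable package he can afford and does not care about unspent money. Fadaei and Bichler showed that truthful auctions cannot always collect the optimal revenue from such bidders. We ask how much of the loss survives when each bidder is small relative to the supply. Suppose that $m$ identical units are sold to bidders with arbitrary private monotone valuations for up to $\ell$ units. For fixed $\ell$ and $m\to\infty$, the best revenue ratio that deterministic truthful mechanisms guarantee for every number of bidders converges to
$$\alpha_\ell=1-\max_{x\ge \ell}\ \frac{x-\ell}{x}\sum_{j=1}^{\ell-1}\frac1{x-j}.$$
Universally truthful randomized mechanisms have the same limit. We have $\alpha_2=2\sqrt2-2$, and $\alpha_\ell$ decreases to $1-1/e$. For combinatorial markets with $m$ copies of each of $d$ goods and demand at most $\ell$ per good, we obtain the ratio $1-1/e-\epsilon$ with randomization once $m\ge C\ell\epsilon^{-3}\ln(2d\ell/\epsilon)$, and deterministically once $m\ge m_0(d,\ell,\epsilon)$. No constant above $1-1/e$ holds for all $d$ and $\ell$.

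## 1. Introduction

The standard bidder of auction theory trades off value against payment. Many real bidders instead act under an allowance. An advertising agency or a bidding team in a spectrum auction is told how much it may spend on each package, and it tries to win the best package within these limits. Fadaei and Bichler (2016) call such agents *value bidders*. They observe that a revenue-maximizing auction invites a simple manipulation: a bidder withdraws his bid on a small package in order to be given a larger one.

Their examples involve bidders who compete for the entire supply. This leaves open whether the loss is caused by market power. For quasi-linear bidders in a large market, market-clearing prices allocate almost all of the available value. A value bidder, however, uses the surplus on his first unit to buy further units that are nearly worthless to him, even when he has no influence on prices.

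We therefore ask what truthfulness costs in a large market with value bidders. We consider multi-unit markets with a single good and combinatorial markets with many copies of several goods. In both, a bidder can use at most $\ell$ units of a good. His monotone valuation is otherwise unrestricted, and the seller has no prior.

### 1.1 Our results

For multi-unit markets we determine the answer for every $\ell$.

**Theorem.** *Fix $\ell$ and let the supply of a single good tend to infinity. The best revenue ratio that deterministic truthful mechanisms guarantee for every number of bidders converges to $\alpha_\ell$. The same holds for universally truthful mechanisms.*

| $\ell$ | 1 | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\alpha_\ell$ | 1 | 0.828 | 0.767 | 0.735 | 0.715 | 0.674 | 0.632 |

Thus the loss persists as soon as bidders can use two units. The optimum is nevertheless well above what a common price list can guarantee, which is at most $\ell/(2\ell-1)$. The impossibility uses only the withdrawal of bids on small packages, so in the limit all other manipulations can be prevented at no further cost. The matching mechanism rests on a family of nonlinear *harmonic prices*.

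**Theorem.** *Consider $d$ goods with $m$ copies each, demand at most $\ell$ per good, and $0<\epsilon<1$. The ratio $1-1/e-\epsilon$ is attained by a universally truthful mechanism if $m\ge C\ell\epsilon^{-3}\ln(2d\ell/\epsilon)$, where $C$ is an absolute constant. It is attained by a deterministic truthful mechanism if $m\ge m_0(d,\ell,\epsilon)$. As $m\to\infty$, neither class guarantees more than $\min\{\alpha_\ell,\,1-1/e+1/d\}$ for every number of bidders.*

The supply requirements do not depend on the number of bidders. The deterministic mechanism is not anonymous, and its construction takes exponential time.

### 1.2 Related literature

Fadaei and Bichler (2016) state a bound of $1/n$ for deterministic mechanisms with $n$ bidders and unrestricted demand. For two bidders and two units they obtain $(\sqrt5-1)/2$ when the strongest bidder is publicly known, and $3/4$ with truthfulness in expectation. They suggest restricted valuations as a way to better ratios. Our proofs do not use their theorems.

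The closest results are due to Fotakis et al. (2013). In their auctions without money, a bidder cannot overstate the value of the package he wins. This is equivalent to charging value bidders their bids. For $\ell=1$ and general valuations they lose a factor $O(md^{1/m})$ deterministically and $O(d^{1/(m+1)}\log(md))$ with universal truthfulness. Both bounds are at least logarithmic in $d$ for every supply. They also rule out ratios above $1/2$ and $4/5$, respectively, when the supply is not required to be large. For logarithmic supply we replace their randomized guarantee by the optimal constant, up to $\epsilon$.

The ratio $1/2$ recurs in neighbouring models. Examples are deterministic weighted matching without money (Dughmi and Ghosh, 2010), equilibria of automated bidding (Aggarwal et al., 2019), and market clearing with public valuations and private financial constraints (Liu et al., 2026). Lu et al. (2023) obtain constant ratios for budgeted value maximizers with unit demand, and for additive ones in large markets.

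Several ingredients come from elsewhere.

- Truncated preferences are known to limit the size of assignments to $1-1/e$ of the maximum (Noda, 2020; see also Krysta et al., 2014, and Bogomolnaia and Moulin, 2015). Theorem 1(b) adapts this obstruction to value bidders.
- The random multiplier in Lemma 3 is that of weighted Ranking (Aggarwal et al., 2011; Tang et al., 2020).
- Section 5 follows the primal-dual method for packing in random order (Gupta and Molinaro, 2014; Agrawal and Devanur, 2015).
- Aggarwal et al. (2005) introduced the use of other bidders' reports as a substitute for coins in digital-goods auctions. We implement this idea with the rounding method of Beck and Fiala (1981), which also preserves supply constraints.

To our knowledge, the constants $\alpha_\ell$ as optimal ratios, the harmonic prices, and the resulting guarantees for value bidders are new.

### 1.3 Paper structure

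Section 2 fixes the model, and Section 3 proves the impossibility results. Section 4 solves a pricing problem with a single bidder. Section 5 turns its solution into a randomized mechanism, and Section 6 removes the randomness. Section 7 concludes.

## 2. Preliminaries and notations

There are $n$ bidders and $d$ goods, with $m$ units of each good. A *package* is a vector $S\in\mathcal P=\{0,\dots,\ell\}^d$, and $G=(\ell,\dots,\ell)$ is the largest package. Bidder $i$ has a private nondecreasing valuation $v_i:\mathcal P\to\mathbb R_{\ge0}$ with $v_i(0)=0$. If he receives $S$ and pays $p$, his utility is $v_i(S)$ when $p\le v_i(S)$, and $-\infty$ otherwise.

A mechanism maps reported valuations to packages and payments without exceeding the supply. We always require *individual rationality*: a payment never exceeds the reported value of the package received. The optimal revenue $\mathrm{OPT}$ is the maximum of $\sum_i v_i(S_i)$ over feasible allocations. A mechanism has *ratio* $r$ if its expected revenue is at least $r\cdot\mathrm{OPT}$ on every profile.

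**Definition 1.** A deterministic mechanism is *truthful* if reporting the true valuation is a dominant strategy. A randomized mechanism is *universally truthful* if it is a distribution over truthful deterministic mechanisms. It is *ordinally truthful* if, for all reports of the others and all real $c$, a bidder maximizes the probability of utility at least $c$ by reporting truthfully.

Each of these classes is contained in the next.

A *price list* is a function $P:\mathcal P\to[0,\infty]$ with $P(0)=0$. A package $S$ is *affordable* if $v(S)\ge P(S)$. Prices serve only as minimum bids, since winners in our mechanisms pay their reported values.

To handle ties, we call a valuation together with a strict ranking of $\mathcal P$ a *type*. The ranking must place higher values above lower ones, and every package above its proper subpackages. A type *chooses* the highest-ranked affordable package. A reported valuation is ranked by value, with ties going to the lexicographically larger package. For $d=1$, every type chooses the largest affordable quantity.

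For an integer $s\ge1$ and real $x\ge s$, put
$$Z_s(x)=\sum_{j=1}^{s-1}\frac1{x-j},\qquad b_s(x)=(x-s)Z_s(x),\qquad \alpha_s=1-\max_{x\ge s}\frac{b_s(x)}x .$$
For $s\ge2$ the maximum is attained at some $x>s$, because $b_s(x)/x$ is positive there and vanishes at $s$ and at infinity.

**Lemma 1.** *The sequence $\alpha_\ell$ decreases to $1-1/e$. In particular,*
$$b_s(x)\le(1-\alpha_\ell)x\qquad(1\le s\le\ell,\ x\ge s).\tag{1}$$

*Proof.* Fix $c>1$ and let $f(t)=1/(c-t)$, so that $Z_s(cs)=\frac1s\sum_{j=1}^{s-1}f(j/s)$. Convexity and the identity $\frac js=\frac{s-j}s\cdot\frac j{s+1}+\frac js\cdot\frac{j+1}{s+1}$ give
$$\sum_{j=1}^{s-1}f\Big(\frac js\Big)\le\frac{s-1}s\sum_{j=1}^{s}f\Big(\frac j{s+1}\Big).$$
Hence $Z_s(cs)\le(1-s^{-2})Z_{s+1}(c(s+1))$. It follows that $b_s(cs)/(cs)$ increases with $s$. By convergence of Riemann sums, its limit is $\frac{c-1}c\ln\frac c{c-1}$. The maximum of this expression over $c>1$ is $1/e$. ∎

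## 3. Limits of revenue maximization in large markets

Our hard instances consist of bidders who need a package of a certain level and slightly prefer higher levels. Let $\lambda:\mathcal P\to\{0,\dots,h\}$ be nondecreasing with $\lambda(0)=0$. For $x,\delta>0$ and $1\le k\le h$, define
$$v^k(S)=\begin{cases}x+\delta\lambda(S)/h&\text{if }\lambda(S)\ge k,\\0&\text{otherwise.}\end{cases}$$

**Lemma 2.** *Let $0=c_0\le c_1\le\dots\le c_h$. Let $k\in\{1,\dots,h\}$ be random, write $F_s=\Pr[k\le s]$, and suppose that $F_s(x-c_s)$ is nondecreasing for $0\le s\le h$. In an ordinally truthful mechanism, for any fixed reports of the others, the package $S$ of a bidder with valuation $v^k$ satisfies*
$$\mathbb E\big[v^k(S)-c_{\lambda(S)}\big]\le x-c_h+\delta .$$

*Proof.* Let $Q^k_s$ be the probability that the report $v^k$ receives a package of level at least $s$. For $k<s$ we have $v^s\le v^k$, so a bidder with valuation $v^k$ never overpays when he reports $v^s$. Under either report, his utility is at least $x+\delta s/h$ exactly when the level is at least $s$. Therefore $Q^k_s\ge Q^s_s$.

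Given $k$, his expected value is at most $xQ^k_k+\delta$, and
$$\mathbb E[c_{\lambda(S)}\mid k]=\sum_{s}(c_s-c_{s-1})Q^k_s\ge c_kQ_k^k+\sum_{s>k}(c_s-c_{s-1})Q_s^s .$$
Subtract the second bound from the first and average over $k$. The coefficient of $Q_s^s$ is
$$(F_s-F_{s-1})(x-c_s)-F_{s-1}(c_s-c_{s-1})=F_s(x-c_s)-F_{s-1}(x-c_{s-1}).$$
These coefficients are nonnegative and sum to $x-c_h$. Since $Q_s^s\le1$, the claim follows. ∎

**Theorem 1.** *Let an ordinally truthful mechanism have ratio $r$.*

*(a) If $n\ge m\ge\ell\ge2$, then $r\le\alpha_\ell+\sqrt{2\ell^3/m}$.*

*(b) If $n\ge dm$, then $r\le1-1/e+1/d+1/\sqrt m$.*

*Proof.* In both parts, $N$ bidders draw valuations $v^{k_i}$ independently and all others have valuation zero. We use that revenue is at most the allocated value and that $r\le1$.

(a) Let $x>\ell$ attain the maximum in the definition of $\alpha_\ell$. Take $h=\ell$, let $\lambda(S)$ be the number of units of the first good, and put
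$$c_s=s,\qquad F_s=\frac{x-\ell}{x-s}\quad(1\le s\le\ell).$$
The mean of $k$ is
$$\bar k=\ell-\sum_{s=1}^{\ell-1}F_s=\ell-(1-\alpha_\ell)x.$$
Let $N=\lfloor m/\bar k\rfloor$, so that $m/(2\ell)\le N\le m$. The allocated levels sum to at most $m\le N\bar k+\ell$. By Lemma 2, the expected revenue is at most
$$N\bar k+\ell+N(x-\ell+\delta)=N(\alpha_\ell x+\delta)+\ell .$$

On the other hand, after dropping at most $(\sum_i k_i-m)^+$ bidders, we can give each remaining bidder $k_i$ units. The sum $\sum_i k_i$ has mean at most $m$ and standard deviation at most $\ell\sqrt N/2$. Thus $\mathbb E[\mathrm{OPT}]\ge x(N-\ell\sqrt N/2)$. Letting $\delta\to0$ gives
$$r\le\alpha_\ell+\frac1N+\frac\ell{2\sqrt N}\le\alpha_\ell+\frac\ell{\sqrt N}\le\alpha_\ell+\sqrt{2\ell^3/m}.$$

(b) Take $h=d$, $x=1$ and $N=dm$. Let $\lambda(S)$ be the largest index of a good in $S$, and put $F_s=s/d$ and $c_s=(1-d/(es))^+$ for $s\ge1$. Then $F_s(1-c_s)=\min\{s/d,1/e\}$, so Lemma 2 applies. At most $m$ bidders receive any given positive level, and
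$$\frac1d\sum_s c_s\le\int_{1/e}^1\Big(1-\frac1{et}\Big)dt+\frac1d=1-\frac2e+\frac1d .$$
The expected revenue is therefore at most $N(1-1/e+1/d+\delta)$.

The number of bidders with $k_i=s$ has mean $m$ and variance at most $m$. Giving good $s$ to as many of them as possible shows that $\mathbb E[\mathrm{OPT}]\ge N(1-1/\sqrt m)$. Let $\delta\to0$. ∎

Market-clearing prices fall short of these bounds.

**Example 1.** Let $d=1$, $\ell\ge2$ and $m=\ell^2g$ for a large integer $g$. There are $\ell g$ bidders with value $1+\delta s/\ell$ for every $s\ge1$. Another $(\ell-1)g$ bidders have value $1$ for $\ell$ units and $0$ for fewer. All bidders can be served, so $\mathrm{OPT}\ge(2\ell-1)g$.

Now let everyone choose from the same price list. If the second group can afford $\ell$ units, then everyone chooses $\ell$ units, which is infeasible. So only the first group pays, and as $\delta\to0$ the ratio is at most $\ell/(2\ell-1)$.

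## 4. Price lists for a single value bidder

Suppose for the moment that the seller faces one bidder and incurs a cost $\pi_j>0$ per unit of good $j$. Her *margin* from selling $S$ is $v(S)-\pi\cdot S$.

**Definition 2.** An *$\alpha$-pricing rule* assigns to each cost vector $\pi$ a random price list $P$ with $P(S)\ge\pi\cdot S$ for all $S$, such that the choice $\sigma$ of every type satisfies
$$\mathbb E[v(\sigma)-\pi\cdot\sigma]\ge\alpha\,v(S)-\pi\cdot S\qquad\text{for all }S\in\mathcal P.\tag{2}$$

The realized margin is never negative. Hence (2) needs checking only when its right side is positive.

### 4.1 Random markups

**Lemma 3.** *Let $u$ be uniform on $(0,1)$. For all $d$ and $\ell$, the prices $P(S)=\pi\cdot S/(1-e^{-u})$ form a $(1-1/e)$-pricing rule.*

*Proof.* Affordability gives $v(\sigma)-\pi\cdot\sigma\ge e^{-u}v(\sigma)$. Suppose that $\pi\cdot S<(1-1/e)v(S)$, and define $u_0<1$ by $1-e^{-u_0}=\pi\cdot S/v(S)$. For $u\ge u_0$ the package $S$ is affordable, so $v(\sigma)\ge v(S)$. The expected margin is at least
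$$v(S)\int_{u_0}^1e^{-u}\,du=(1-1/e)v(S)-\pi\cdot S.\qquad∎$$

### 4.2 Harmonic prices

**Definition 3 (Harmonic prices).** Let $d=1$. Draw $u$ uniformly from $(0,1)$ and set
$$P(s)=\pi\cdot\min\{x\ge s: Z_s(x)\le u\}\qquad(1\le s\le\ell).$$

For instance, $P(1)=\pi$ and $P(2)=\pi(1+1/u)$. The formula does not involve $\ell$, yet it yields the optimal constant for each $\ell$.

**Theorem 2.** *For $d=1$ and every $\ell$, harmonic prices form an $\alpha_\ell$-pricing rule.*

By scaling we may assume $\pi=1$. The difficulty is that a higher value for a large quantity can hurt the seller, because it diverts the bidder from a smaller and more profitable quantity. We first isolate the worst form of this effect.

A *staircase* is a sequence $w_k\le\dots\le w_h$ with $1\le k\le h\le\ell$ such that

- the margins $y_s=w_s-s$ are nonnegative and strictly decreasing, and
- the thresholds $z_s=Z_s(w_s)=\sum_{j=1}^{s-1}1/(y_s+j)$ are below $1$.

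The thresholds then increase with $s$. We set $z_{h+1}=1$ and
$$\Pi_s=\sum_{j=s}^h(z_{j+1}-z_j)\,y_j .$$

**Lemma 4.** *If $k\ge1$ and $\alpha_\ell v(k)>k$, there is a staircase with $w_k=v(k)$ such that the expected margin under harmonic prices is at least $\Pi_k$.*

*Proof.* Call a pair $(s,y)$ with $y\ge0$ an *offer* with quantity $s$, margin $y$, value $s+y$ and threshold $Z_s(s+y)$. Given a list of offers ordered by quantity, the draw $u$ selects the last offer whose threshold is at most $u$. Let $\Pi$ be the expected selected margin, counting $0$ if nothing is selected.

Start with the offers $(s,v(s)-s)$ for all $s\ge k$ with $v(s)\ge s$. The seller's expected margin is at least $\Pi$. The first offer has quantity $k$. Its threshold is below $1$, since (1) gives
$$\big(1-Z_k(v(k))\big)\big(v(k)-k\big)\ge\alpha_\ell v(k)-k>0 .$$
Each of the following steps keeps the first offer, keeps the values nondecreasing, and does not increase $\Pi$.

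1. Lower every margin above $y_k$ to $y_k$. Thresholds can only rise. An unchanged offer that was selected is still selected. A changed offer had a margin larger than every margin in the new list.
2. While there are neighbours $s<s'$ with $y_s\le y_{s'}$, delete one of them. If $z_s\le z_{s'}$, delete $s'$, so that $s$ is selected in its place. Otherwise delete $s$, which is never selected. For $s=k$, step 1 forces $y_{s'}=y_k$, so the first case applies. At the end, margins strictly decrease and thresholds increase.
3. Delete the offers with threshold at least $1$. They are never selected.
4. Fill each gap between neighbouring quantities by interpolating the margins linearly. A new offer is selected only for draws that previously selected the left end of its gap, which has a larger margin.

The result is a staircase with $\Pi=\Pi_k$. ∎

We also need an estimate on harmonic sums.

**Lemma 5.** *Let $s\ge1$ be an integer and let $w\ge s+1$ satisfy $\sum_{j=0}^s1/(w-j)\le1$. Then*
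$$w(w-s)\sum_{j=1}^s\frac1{(w-j)^2}\le s+1+\frac{w-s-1}w .$$

*Proof.* Put $a=w-s$, $c=1/a\in(0,1]$ and $r=w/a>1$. Sum the identity
$$\frac1{t^2}=\Big(\frac1t-\frac1{t+1}\Big)+\frac{t+1}{2t+1}\Big(\frac1{t^2}-\frac1{(t+1)^2}\Big)$$
over $t=a,a+1,\dots,w-1$, using that $(t+1)/(2t+1)$ decreases. This bounds the left side of the claim by $s+\frac{1+c}{2+c}(r-1/r)$. The right side equals $s+1+(1-c)/r$. So it suffices to show that
$$g(r)=(2+c)(r+1-c)-(1+c)(r^2-1)\ge0 .$$
The hypothesis implies $\ln((w+1)/a)\le1$, so $r\le e-c<11/4-c$. The function $g$ is concave, $g(1)=4-c^2>0$, and
$$16\,g(11/4-c)=15-21c+40c^2-16c^3\ge15-21c+24c^2>0.\qquad∎$$

*Proof of Theorem 2.* Write $\alpha=\alpha_\ell$. By Lemma 4 it suffices to prove $\Pi_s\ge\alpha w_s-s$ for every staircase and every $s$. We use downward induction on $s$. For $s=h$, inequality (1) gives $\Pi_h=y_h-b_h(w_h)\ge\alpha w_h-h$.

Let $s<h$. Write $w=w_s$, $w'=w_{s+1}$, $y=y_s$, $y'=y_{s+1}$ and $\delta=w'-w$. Then $0\le\delta<1$ and $y=y'+1-\delta>0$. From $z_s=\sum_{j=1}^s1/(w-j)-1/y$ we obtain
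$$(z_{s+1}-z_s)\,y=1-\kappa\delta,\qquad\text{where }\ \kappa=\sum_{j=1}^s\frac{w-s}{(w-j)(w'-j)}.\tag{3}$$
Let $q=z_{s+2}-z_{s+1}$ be the probability that quantity $s+1$ is selected.

*Case 1: $q\ge1/w'$.* Then $\Pi_{s+1}\ge y'/w'$. Also $z_{s+1}+1/w'\le1$, so Lemma 5 applies to $w'$. For $j\le s$ we have $\frac{w-s}{w-j}\le\frac{w'-s}{w'-j}$. Hence
$$\kappa w'\le w'(w'-s)\sum_{j=1}^s\frac1{(w'-j)^2}\le s+1+\frac{y'}{w'}\le A,$$
where $A=s+1+\Pi_{s+1}$. By induction, $A\ge\alpha w'$. Now (3) gives
$$s+\Pi_s=A-\kappa\delta\ge A\Big(1-\frac\delta{w'}\Big)=A\,\frac w{w'}\ge\alpha w .$$

*Case 2: $q<1/w'$.* If $s+1<h$, then $y_{s+2}<y'$ would give $z_{s+2}\ge z_{s+1}+1/w'$. So $s+1=h$ and $q=1-z_{s+1}$. Put $D=(1-z_s)y=y-b_s(w)$. Then
$$\Pi_s=D-q(y-y')=D-q(1-\delta).$$
We have $\kappa\le z_{s+1}<1$, $y\ge1-\delta$ and $qw<1$. With (3) these yield
$$D=1-\kappa\delta+qy\ge(1-\delta)(1+q)\ge q(1-\delta)(w+1).$$
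Therefore $\Pi_s\ge Dw/(w+1)$.

Finally, $s+1\le\ell$, so (1) applies at the point $w+1$:
$$b_s(w)+\frac yw=b_{s+1}(w+1)\le(1-\alpha)(w+1).$$
This says that $D\ge(w+1)\big(y/w-(1-\alpha)\big)$. Hence $\Pi_s\ge y-(1-\alpha)w=\alpha w-s$. ∎

## 5. A randomized mechanism for large markets

We now replace production costs by shadow costs of the supply. In this section and the next, fix an $\alpha$-pricing rule from Section 4, with $\alpha=\alpha_\ell$ if $d=1$ and $\alpha=1-1/e$ otherwise. Assume that
$$0<\epsilon\le\frac1{20},\qquad B:=\frac m\ell\ge\frac6{\epsilon^3}\ln\frac{2d\ell}\epsilon .\tag{4}$$
If $n\le B$, we give $G$ to everyone and charge the bids, which is truthful and optimal. So let $n>B$.

**Definition 4 (Two-phase mechanism).** Every bidder pays his reported value for the package he receives.

*Phase I.* Give $G$ to the $K=\lceil\epsilon B\rceil$ bidders with the highest bids on $G$, breaking ties by index. If the lowest of these $K$ bids is zero, stop. Otherwise take this bid as the unit of money. The other $N=n-K$ bidders now have reported values in $[0,1]$.

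*Phase II.* Put $\gamma=(1-6\epsilon)m/N$ and $\pi_{1,j}=\epsilon/(d\ell)$ for each good $j$. Order the $N$ bidders uniformly at random. For $t=1,\dots,T$, where $T=\lceil(1-\epsilon)N\rceil$:

1. Draw a price list from the pricing rule with costs $\pi_t$, and give the $t$-th bidder his choice $S_t$.
2. Set $\pi_{t+1,j}=\pi_{t,j}\big(1+\frac\epsilon\ell(S_{t,j}-\gamma)\big)$ for each $j$.

The remaining bidders face infinite prices for all nonempty packages.

**Lemma 6.** *The mechanism is truthful for every outcome of its coins. This remains true if Phase II is replaced by any feasible rule in which each of the $N$ bidders chooses from a price list that does not depend on his own report.*

*Proof.* A winner of Phase I has his best possible utility. Any other bidder can enter Phase I only by overstating his value for $G$, and then he overpays. Every other report leaves Phase I unchanged, and hence also his price list $P$. Suppose a report $v'$ wins $S$ without overpayment. Then $v(S)\ge v'(S)\ge P(S)$, so $S$ was affordable under the true report as well. ∎

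**Lemma 7.** *Run Phase II on any $N$ types with values in $[0,1]$. Let $W$ be the optimal value for these types with the full supply $m$. Then Phase II never sells more than $(1-3\epsilon)m$ units of a good, and the expected value it allocates is at least $(\alpha-8\epsilon)W-2$.*

*Proof. Supply.* Since $K\le2\epsilon B$, we have $N>(1-2\epsilon)B$ and so $\gamma<\ell$. Each update therefore multiplies a cost by $1+\xi$ with $|\xi|\le\epsilon$. When $\pi_{t,j}>1$, no package containing good $j$ is affordable and the cost falls. Thus all costs stay in $(0,2]$. Using $\ln(1+\xi)\ge\xi-\epsilon|\xi|$, we get
$$\frac\epsilon\ell\Big((1-\epsilon)\sum_tS_{t,j}-(1+\epsilon)N\gamma\Big)\le\ln\frac{2d\ell}\epsilon\le\epsilon^2B .$$
Hence $(1-\epsilon)\sum_tS_{t,j}\le(1-4\epsilon)m$, which implies the supply bound.

*Value.* Fix an optimal allocation $(O_i)$. Let $\bar O_t$ be the average of $O_i$ over the bidders not approached before step $t$, and put $\theta=1-7\epsilon$. Margins are nonnegative, so (2) remains true when its right side is multiplied by $\theta$. Given the past, the $t$-th bidder $i_t$ is uniform among those remaining. Therefore
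$$\mathbb E[v_{i_t}(S_t)]\ge\frac{\theta\alpha W}N+\mathbb E\sum_j\pi_{t,j}(S_{t,j}-\gamma)-\mathbb E\sum_j\pi_{t,j}(\theta\bar O_{t,j}-\gamma).\tag{5}$$
Sum over $t\le T$. The first terms give at least $(\alpha-8\epsilon)W$. The middle terms telescope to $\frac\ell\epsilon\,\mathbb E\sum_j(\pi_{T+1,j}-\pi_{1,j})\ge-1$.

For the last terms, fix $t$ and $j$. There are $M=N-t+1>\epsilon N$ remaining bidders. The quantity $X=M\bar O_{t,j}/\ell$ is a sum of $M$ numbers in $[0,1]$ sampled without replacement. Its mean is at most $\mu=MB/N$, and $\mu\ge\epsilon B$.

By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of such a sum is at most its expectation under sampling with replacement. With $\nu=\ln(1+\epsilon)\ge\epsilon/2$, this gives $\mathbb E[e^{\nu X}]\le e^{\epsilon\mu}$. Hence
$$\mathbb E\big(X-(1+\epsilon)\mu\big)^+\le\frac1\nu\,e^{\epsilon\mu-\nu(1+\epsilon)\mu}\le\frac2\epsilon\,e^{-\epsilon^2\mu/3}\le\frac2\epsilon\,e^{-\epsilon^3B/3}.$$
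Since $\gamma\ge\theta(1+\epsilon)m/N$, we have $\theta\bar O_{t,j}-\gamma\le\frac\ell M(X-(1+\epsilon)\mu)^+$. Costs are at most $2$, so the terms subtracted in (5) total at most $4d\ell\epsilon^{-2}e^{-\epsilon^3B/3}$. By (4), this is at most $1$. ∎

**Theorem 3.** *Under (4), for every $n$ there is a universally truthful mechanism with ratio $\alpha-8\epsilon$.*

*Proof.* Phase I uses at most $2\epsilon m$ units of each good, so Lemmas 6 and 7 give truthfulness and feasibility. If the mechanism stops in Phase I, every bidder with a positive value has received $G$, which is optimal.

Otherwise let $R$ be the revenue of Phase I. Then $\mathrm{OPT}\le R+W$ and $R\ge K\ge\epsilon B\ge2/\epsilon$. The expected revenue is at least
$$(1-\epsilon)R+(\alpha-8\epsilon)W\ge(\alpha-8\epsilon)\,\mathrm{OPT}.\qquad∎$$

## 6. Deterministic mechanisms for large markets

Fixing the coins is not enough, because the valuations could then be chosen against them. Instead we choose a separate price list for each bidder and each profile of the others. Once types are discretized, each such choice affects only a bounded number of profiles. This allows the following version of the argument of Beck and Fiala (1981).

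**Lemma 8.** *Let finitely many variables with values in $[0,1]$ be partitioned into groups, each with sum $1$. Consider finitely many linear forms with coefficients in $[0,1]$, such that each variable occurs in at most $\Delta$ forms. Then the variables can be rounded to $\{0,1\}$ so that every group still has sum $1$ and every form changes by at most $2\Delta$.*

*Proof.* Suppose that $F>0$ variables are fractional. Call a form *heavy* if more than $2\Delta$ of them occur in it. There are fewer than $F/2$ heavy forms. A group with a fractional variable has at least two, so there are at most $F/2$ such groups. Hence some nonzero direction, supported on the fractional variables, preserves all group sums and all heavy forms.

Move in this direction until another variable becomes integral, and repeat. A form is unchanged while it is heavy. Afterwards at most $2\Delta$ of its variables change, each by at most $1$. ∎

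**Theorem 4.** *For all $d$, $\ell$ and $0<\epsilon\le1/20$ there is an $m_0$ such that, for all $m\ge m_0$ and all $n$, some deterministic truthful mechanism has ratio $\alpha-8\epsilon$.*

*Proof.* Let $L=\lceil d\ell/\epsilon^2\rceil$. Let $\mathcal T$ be the finite set of types whose values are multiples of $1/L$ in $[0,1]$, and put $\Delta=(d+1)|\mathcal T|$. Choose $m_0$ so that $m\ge m_0$ implies (4) and $\epsilon^2B\ge2+2\Delta$. We keep Phase I and the payment rule, and we replace Phase II.

*Discretization.* Give each remaining bidder a type $\tau_i\in\mathcal T$ by rounding his values down and keeping his original ranking. Let $\mathcal Q$ be the finite set of price lists with entries in $\{0,1/L,\dots,1,\infty\}$. From a list in $\mathcal Q$, a bidder and his rounded type can afford the same packages, so they make the same choice. Moreover, for types in $\mathcal T$ every price list is equivalent to one in $\mathcal Q$: round the prices up and replace those above $1$ by $\infty$.

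*Rounding.* Imagine running the randomized Phase II on a profile $\tau\in\mathcal T^N$. Let $x(i,\tau_{-i},P)$ be the probability that the list shown to bidder $i$ rounds to $P\in\mathcal Q$. This probability does not depend on $\tau_i$. The variables with the same pair $(i,\tau_{-i})$ form a group with sum $1$.

For each profile $\tau$, consider the $d+1$ linear forms
$$\sum_{i,P}x(i,\tau_{-i},P)\,\hat v_i\big(\sigma(\tau_i,P)\big)\qquad\text{and}\qquad\sum_{i,P}x(i,\tau_{-i},P)\,\frac{\sigma_j(\tau_i,P)}\ell\quad(1\le j\le d).$$
Here $\hat v_i$ is the valuation of $\tau_i$, and $\sigma(\tau_i,P)$ is its choice from $P$. The first form is the expected allocated value. The others are the expected sales divided by $\ell$.

All coefficients lie in $[0,1]$. A variable occurs only in the forms of the $|\mathcal T|$ profiles that extend $\tau_{-i}$, hence in at most $\Delta$ forms. Lemma 8 therefore selects one list $P_i(\tau_{-i})$ for each pair $(i,\tau_{-i})$, changing each form by at most $2\Delta$. This table is fixed before bids are received. The new Phase II gives bidder $i$ his choice from $P_i(\tau_{-i})$.

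*Feasibility and truthfulness.* By Lemmas 7 and 8, on every profile the new phase sells at most $(1-3\epsilon)m+2\Delta\ell\le(1-2\epsilon)m$ units of each good. The mechanism is thus feasible, and it is truthful by Lemma 6.

*Revenue.* Let $R$ and $W$ be as in the proof of Theorem 3. At most $dm$ bidders receive a nonempty package in any allocation. Rounding the values therefore lowers $W$ by at most $dm/L\le\epsilon^2B$. Bidders pay at least their rounded values, and $R\ge\epsilon B$. So the revenue is at least
$$R+(\alpha-8\epsilon)W-\epsilon^2B-2-2\Delta\ \ge\ (1-2\epsilon)R+(\alpha-8\epsilon)W\ \ge\ (\alpha-8\epsilon)\,\mathrm{OPT}.\qquad∎$$

Theorems 1 and 4 together give the large-market limits.

**Corollary 1.** *Take any of the three classes of mechanisms in Definition 1. Let $r(d,\ell,m)$ be the supremum of the ratios that this class attains for every number of bidders. Then*
$$\lim_{m\to\infty}r(1,\ell,m)=\alpha_\ell ,$$
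*and for all $d$ and $\ell$,*
$$1-\frac1e\le\liminf_{m\to\infty}r(d,\ell,m)\le\limsup_{m\to\infty}r(d,\ell,m)\le\min\Big\{\alpha_\ell,\ 1-\frac1e+\frac1d\Big\}.$$

## 7. Conclusions

With value bidders, truthfulness remains costly when no bidder has market power. In a large multi-unit market with demand bound $\ell$, the worst-case loss converges to a fraction $1-\alpha_\ell$ of the optimal revenue. With any fixed number of goods and bounded demand, the limiting loss is at most $1/e$, whatever the complementarities. Randomization does not improve the multi-unit limit if truthfulness must hold for all attitudes to risk. Offering different prices to different bidders does matter, as Example 1 shows.

Three questions remain open. For fixed $d\ge2$ and $\ell$, Corollary 1 leaves a gap, which closes as either parameter grows. Our bound on $m_0$ is doubly exponential in $d$, and we do not know an efficient deterministic mechanism with the same guarantee. Finally, Theorem 1 does not cover mechanisms that are truthful only in expectation.
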